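\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{natbib}
\usepackage{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\DeclareMathOperator{\supp}{supp}

\title{Approximating the Pseudomarket with\\ Efficient and Strategy-Proof Rules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\sloppy
\maketitle

\begin{abstract}
When objects are allocated by lottery, efficiency and strategy-proofness appear to leave little room for preference intensities or for fairness. We show that they can leave room for both if objects come in many copies. We construct rules that are exactly ex ante efficient and exactly strategy-proof at every profile of Bernoulli utilities without ties. Suppose that utilities are drawn independently from an unknown distribution with finite support, and that per capita supplies are generic and oversubscribed. Then, with probability tending to one as the economy grows, these rules give almost every agent approximately her lottery in a Hylland--Zeckhauser equilibrium from equal incomes.

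\bigskip
\noindent{\it JEL} classification: C70, D47, D61, D63.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

We study the allocation of indivisible objects by lottery when there is no money and each agent needs one object. The classical solution is the \emph{pseudomarket} of \citet{HZ}, in which agents spend equal incomes on probability shares. It is efficient and envy-free, and it responds to how intensely agents prefer one object to another. It is not strategy-proof. Indeed, \citet{Zhou} shows that, with three or more agents and one copy of each object, no efficient and strategy-proof rule treats equals equally.

Later work suggests that efficiency and strategy-proofness cost much more than exact equal treatment. \citet{EMMS} show that a strategy-proof rule with a uniform continuity property is \emph{ordinal}: it uses only rankings of objects, as do the rules of \citet{BM}. For three agents and three objects, \citet{HM} obtain ordinality from efficiency, strategy-proofness, non-bossiness, and a much weaker continuity property. Ordinal rules that are efficient and strategy-proof are in turn, under further regularity conditions, hierarchies in which one or two agents choose at a time \citep{HMA}. Together, these results suggest that a planner who insists on both efficiency and strategy-proofness must settle for something close to a serial dictatorship.

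We show that this is false when objects come in many copies. We construct rules that are efficient and strategy-proof, with no approximation, on the whole domain of Bernoulli utilities without ties. In a large economy they nevertheless reproduce the pseudomarket: with probability tending to one, all but a vanishing fraction of the agents receive approximately their lotteries in an equilibrium from equal incomes. The convergence requires three assumptions. Utilities are drawn independently from a distribution with finite support, which the planner need not know. The objects are oversubscribed relative to an outside option. Finally, per capita supplies avoid finitely many hyperplanes.

Earlier results on large markets relax one of the two axioms. The pseudomarket is efficient, but its incentive properties are only asymptotic \citep{HMPY,AB}. The closest paper to ours is \citet{Hashimoto}. His generalized random priority mechanism is exactly incentive compatible and approximates efficient and envy-free allocations in a much wider class of environments, but its efficiency is only asymptotic. For exchange economies, \citet{CH} and \citet{Kovalenkov} make similar compromises. We know of no earlier rule that approaches the pseudomarket while satisfying both axioms exactly.

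The difficulty is that efficiency is a property of the entire allocation. If one agent gambles on her best and worst objects, this restricts the intensities of everyone who holds an intermediate object. So we cannot simply post prices and revert to a serial dictatorship when the market fails to clear. An agent whose report triggers the reversion must keep her budget set, and her choice from it can make the serial dictatorship inefficient. Our rule instead retreats from the pseudomarket in finitely many steps, through equilibria with increasingly unequal incomes. Whoever triggers a step keeps her old menu, and the lotteries of the others remain optimal at her old prices. At each step the market is cleared exactly by agents whose types can be inferred from the reports of the others.

Some of the ingredients are borrowed. The path of equilibria comes from the fixed point theorem of \citet{Browder}. The inference of types is a variant of the hat-guessing strategy of \citet{Ebert}; \citet{AFGHIS} use hat puzzles to design auctions. Estimating prices from a sample of agents is standard \citep{GHKSW}. Our rules are bossy, and it has long been known that bossiness permits non-dictatorial rules in exchange economies \citep{SS,KO}.

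Ours is a possibility result. The economies for which the approximation is accurate are very large, and we do not know whether it extends to atomless distributions. The failure of ordinality, however, needs neither a large economy nor a distribution. With at least three objects and as many copies as agents, one duplicated object is enough for an efficient and strategy-proof rule to make an agent's own lottery depend on her intensities. For five agents and three objects, we give such a rule that is also continuous. We make no claim about the model of \citet{HM} itself, in which no object is duplicated.

Section~\ref{sec:model} contains the model and the axioms. We state and prove the approximation theorem in Section~\ref{sec:main}, and turn to small economies in Section~\ref{sec:small}.

\section{The Model}
\label{sec:model}

There is a set $N$ of $n$ agents and a finite set $A$ of objects. Object $a$ has $q_a$ copies, and $\sum_{a\in A}q_a\geq n$. We write $\Delta(A)$ for the set of lotteries over $A$, and $a$ for the lottery that gives $a$ with certainty. Let $\mathcal U$ be the set of Bernoulli utilities $v:A\to\mathbb R$ that assign distinct values to distinct objects. The expected utility of $y\in\Delta(A)$ is $v(y)=\sum_a v(a)y_a$.

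An \textbf{allocation} is a list $\pi=(\pi_i)_{i\in N}$ of lotteries such that $\sum_i\pi_{ia}\leq q_a$ for each $a$.\footnote{By the Birkhoff--von Neumann theorem, every allocation is a lottery over deterministic allocations.} It \textbf{exhausts} $a$ if this holds with equality. A \textbf{rule} $\varphi$ selects an allocation for each profile $u\in\mathcal U^N$.

\subsection{Axioms}

An allocation is \textbf{efficient} at $u$ if no other allocation gives each agent at least as much expected utility and some agent more. A rule is efficient if it selects an efficient allocation at every profile. It is \textbf{strategy-proof} if, for all $u\in\mathcal U^N$, $i\in N$, and $u_i'\in\mathcal U$,
\[
u_i(\varphi_i(u))\geq u_i(\varphi_i(u_i',u_{-i})).
\]
To verify this, it suffices to find for each $i$ and $u_{-i}$ a set of lotteries, or \textbf{menu}, from which $i$ always receives a lottery that is best according to her report.

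A rule is \textbf{ordinal} if it depends only on how each agent ranks the objects. An example is a \textbf{serial dictatorship}, in which the agents take their best remaining objects in a fixed order. It is efficient and strategy-proof.

\subsection{Large Economies}

Fix an object $o\in A$, which we think of as an outside option. We call the other $m$ objects \textbf{scarce}. A \textbf{limit economy} is a pair $(\nu,\kappa)$, where $\nu$ is a probability distribution with finite support $\Theta\subset\mathcal U$ and $\kappa_a>0$ is the per capita supply of the scarce object $a$. The elements of $\Theta$ are \textbf{types}.

The limit economy is \textbf{oversubscribed} if, for each scarce $a$,
\[
\nu\{\theta:\theta(a)>\theta(o)\}>\sum_{b\neq o}\kappa_b.
\]
For instance, it is enough that every type ranks $o$ last and that the scarce objects cannot serve everyone.

A \textbf{price vector} is a $p\in\mathbb R^A$ with $p_o=0$ and $p_a>0$ for each scarce $a$. The \textbf{budget set} at $p$ with income $w\geq0$ is $\{y\in\Delta(A):p\cdot y\leq w\}$. A \textbf{pseudomarket equilibrium} consists of a price vector $p$ and lotteries $(x_\theta)_{\theta\in\Theta}$ such that $x_\theta$ is best for $\theta$ in the budget set with income one, and $\sum_\theta\nu_\theta x_{\theta a}=\kappa_a$ for each scarce $a$. Positive prices are no restriction in an oversubscribed economy. If $a$ were free, the types who prefer $a$ to $o$ would consume only scarce objects, and there are not enough of these.

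Our genericity condition concerns the eating algorithm of \citet{BM}, in which everyone eats her best remaining object at unit speed and $o$ never runs out.\footnote{This algorithm describes random serial dictatorship in the limit \citep{CK}.} The limit economy is \textbf{regular} if no two scarce objects run out at the same time. For an oversubscribed economy, this amounts to the following. We can label the scarce objects $a_1,\dots,a_m$ and find times $0=\tau_0<\tau_1<\dots<\tau_m$ such that, for each $j\leq m$,
\begin{equation}\label{eq:eating}
f_j(a_j)>0\qquad\text{and}\qquad\sum_{l=1}^j(\tau_l-\tau_{l-1})f_l(a_j)=\kappa_{a_j}.
\end{equation}
Here $A_j=\{a_j,\dots,a_m,o\}$ and $A_{m+1}=\{o\}$, the best object in $A_j$ for $v\in\mathcal U$ is $\beta_j(v)$, and $f_j(a)=\nu\{\theta:\beta_j(\theta)=a\}$. The types who prefer $a_m$ to $o$ eat scarce objects until $\tau_m$, so oversubscription implies $\tau_m<1$.

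Regularity is generic. If two objects run out together, the algorithm has fewer than $m$ phases. Then $\kappa$ lies in the span of fewer than $m$ vectors from a finite list determined by $\nu$. So, for each $\nu$, the exceptional $\kappa$ lie in finitely many hyperplanes.

\section{Main Result}
\label{sec:main}

\begin{thm}\label{thm:main}
Fix $A$ and $o$. There are rules $\varphi^{n,q}$, one for each number of agents $n$ and each supply vector $q$, with the following properties.
\begin{enumerate}[(i)]
\item Each $\varphi^{n,q}$ is efficient and strategy-proof on all of $\mathcal U^N$.
\item Let $(\nu,\kappa)$ be any oversubscribed and regular limit economy, with $\nu$ of finite support. Suppose that $q^n_a/n\to\kappa_a$ for each scarce $a$ and that utilities are drawn independently from $\nu$. Let $\varepsilon>0$. Then, with probability tending to one, there are a pseudomarket equilibrium $(p,x)$ of $(\nu,\kappa)$ and a set of at least $(1-\varepsilon)n$ agents such that each agent $i$ in this set has
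\[
\|\varphi^{n,q^n}_i(u)-x_{u_i}\|\leq\varepsilon
\]
and finds her lottery at least as good as that of every other agent in the set.
\end{enumerate}
\end{thm}

The gain over ordinal rules does not vanish with the size of the economy. Let $A=\{a,b,o\}$, $\kappa_a=1/6$, and $\kappa_b=1/3$. Let the types $(1,\frac14,0)$ and $(1,\frac34,0)$ be equally likely. The only equilibrium prices are $p_a=3$ and $p_b=3/2$.\footnote{Nobody can afford $a$ with certainty, so all income is spent and $p_a+2p_b=6$. If $p_a<3$, the first type demands too much of $a$. If $p_a>3$, the second demands too much of $b$.} The first type buys $1/3$ of $a$ and the second buys $2/3$ of $b$, so under our rules their average utilities tend to $1/3$ and $1/2$. An ordinal rule cannot tell the types apart. In the limit it gives them, on average, at most $1/4$ and $5/12$.

The proof of Theorem~\ref{thm:main} has two parts. The first four lemmata build a finite chain of market-clearing stages that leads from the pseudomarket to serial dictatorship. The remaining ones concern a rule that moves along this chain. For the first part, fix an oversubscribed and regular $(\nu,\kappa)$. We use the following terms.
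\begin{enumerate}
\item A price vector $p$ \textbf{supports} a lottery $x$ for $v\in\mathcal U$ if $v(x)\geq v(y)$ for every lottery $y$ with $p\cdot y\leq p\cdot x$. It supports a set $B\subseteq A$ for $v$ if it supports every lottery over $B$. Let $\Sigma(p)$ be the set of pairs $(\theta,B)$ such that $\theta\in\Theta$ and $p$ supports $B$ for $\theta$.
\item A \textbf{ladder} assigns to each scarce $a$ a type $\theta_a$ and an object $b_a$, in such a way that iterating $a\mapsto b_a$ always leads to $o$. A price vector supports the ladder if it supports $\{a,b_a\}$ for $\theta_a$, for each scarce $a$.
\item A \textbf{serial menu} is a set $B(j,t)=\{y\in\Delta(A_j):y_{a_j}\leq t\}$, where $j\leq m$ and $t\geq0$. Each $v\in\mathcal U$ has a unique best lottery in it. If $\beta_j(v)=a_j$, this lottery puts weight $\min\{t,1\}$ on $a_j$ and the rest on $\beta_{j+1}(v)$. Otherwise it is $\beta_{j+1}(v)$. Note that $\{o\}$ is both a serial menu and a budget set at every price vector.
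\item Suppose the population is divided into finitely many classes. Class $d$ has mass $\mu_d$, income $w_d>0$, and type distribution $\nu$. An \textbf{equilibrium} for these incomes consists of a price vector $p$ and lotteries $x_{d\theta}$ such that $x_{d\theta}$ is best for $\theta$ in the budget set with income $w_d$ and
\begin{equation}\label{eq:clear}
\sum_{d,\theta}\mu_d\nu_\theta x_{d\theta a}=\kappa_a\quad\text{for each scarce }a.
\end{equation}
\end{enumerate}

We begin with some elementary properties of supporting prices. We repeatedly use the fact that $p$ supports $B$ for $v$ if, for some $\lambda\geq0$, every object in $B$ maximizes $v-\lambda p$ over $A$.

\begin{lem}\label{lem:support}
Let $p$ be a price vector.
\begin{enumerate}[(a)]
\item If $p$ supports $x$ for $v$, then it supports $\supp(x)$ for $v$.
\item For every price vector $p'$ close enough to $p$, $\Sigma(p')\subseteq\Sigma(p)$.
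\item If $p$ is the price vector of an equilibrium, then it supports a ladder.
\item If an allocation $\pi$ exhausts the scarce objects and $p$ supports $\pi_i$ for $u_i$ for each $i$, then $\pi$ is efficient at $u$.
\end{enumerate}
\end{lem}
\begin{proof}
(a) Let $y$ be a lottery over $\supp(x)$. If some $y'$ is better than $y$ and costs no more, then for small $\eta>0$ the lottery $x+\eta(y'-y)$ is better than $x$ and costs no more.

(b) Suppose that $p$ does not support $x$ for $\theta$. Then $x\neq o$, so $p\cdot x>0$. Take a better lottery that costs no more and mix it with a little of $o$. The result is better and strictly cheaper than $x$, and it remains so at prices near $p$. There are only finitely many pairs $(\theta,B)$, so (b) follows.

(c) Let $a$ be scarce. Some type $\theta$ consumes it, so $p$ supports $a$ for $\theta$ by (a). In particular, $\theta$ prefers $a$ to every other object that costs no more. Let
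\[
\lambda=\min_{b:\,p_b<p_a}\frac{\theta(a)-\theta(b)}{p_a-p_b}>0,
\]
and let $b_a$ attain the minimum. Then $a$ and $b_a$ maximize $\theta-\lambda p$ among the objects that cost at most $p_a$. If a more expensive object had a higher value of $\theta-\lambda p$, the mixture of it and $b_a$ that costs $p_a$ would be better than $a$. Thus $p$ supports $\{a,b_a\}$ for $\theta_a=\theta$. Prices fall strictly along $a\mapsto b_a$, so this is a ladder.

(d) If $u_i(y)>u_i(\pi_i)$, then $p\cdot y>p\cdot\pi_i$. If $u_i(y)=u_i(\pi_i)$, then $p\cdot y\geq p\cdot\pi_i$. To see this, note that either $y=\pi_i$ is $i$'s best object, or mixing $y$ with an arbitrarily small amount of her best object gives a lottery better than $\pi_i$. A Pareto improvement would therefore cost more in total than $\sum_ap_aq_a$, which is impossible.
\end{proof}

Serial menus behave like budget sets at very steep prices. This gives a second test for efficiency.

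\begin{lem}\label{lem:serial}
If an allocation exhausts the scarce objects and gives each agent her best lottery in some serial menu, then it is efficient.
\end{lem}
\begin{proof}
Let $p_{a_j}=\rho^j$ for each $j$. By Lemma~\ref{lem:support}(d), it suffices to show that, for each $v\in\mathcal U$ and $j\leq m$, the vector $p$ supports $\{\beta_j(v),\beta_{j+1}(v)\}$ for $v$ when $\rho>0$ is small enough. Write $b=\beta_{j+1}(v)$. Set $\lambda=(v(a_j)-v(b))/(\rho^j-p_b)$ if $\beta_j(v)=a_j$, and $\lambda=\rho^{-j}$ otherwise. As $\rho\to0$, we have $\lambda p_a\to\infty$ for $a\notin A_j$ and $\lambda p_a\to0$ for $a\in A_{j+1}$. So for small $\rho$ both $\beta_j(v)$ and $b$ maximize $v-\lambda p$.
\end{proof}

Next we show that, when incomes are unequal enough, every equilibrium resembles the outcome of the eating algorithm. Let $\delta=\min_j(\tau_j-\tau_{j-1})f_j(a_j)$, which lies in $(0,1)$.

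\begin{lem}\label{lem:steep}
There is a division into at most $2/\delta$ classes, with incomes in $(0,1]$, such that every equilibrium price vector supports $\{\beta_j(\theta),\beta_{j+1}(\theta)\}$ for $\theta$, for all $\theta\in\Theta$ and $j\leq m$.
\end{lem}
\begin{proof}
Cut $[0,1]$ into at most $2/\delta$ intervals $[t_{d-1},t_d]$ of lengths $\mu_d<\delta$, with none of $\tau_1,\dots,\tau_m$ as an endpoint. Give class $d$ mass $\mu_d$ and income $\rho^d$. Let $y_{d\theta}$ be the average of what $\theta$ eats during the $d$th interval. We claim that $x_{d\theta}\to y_{d\theta}$ along every sequence of equilibria with $\rho\to0$. The claim implies that, for small $\rho$, every equilibrium has $\supp(x_{d\theta})\supseteq\supp(y_{d\theta})$. For the interval containing $\tau_j$, we have $\supp(y_{d\theta})=\{\beta_j(\theta),\beta_{j+1}(\theta)\}$, so the lemma then follows from Lemma~\ref{lem:support}(a).

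To prove the claim, pass to a subsequence along which each $x_{d\theta}$ converges, say to $x^*_{d\theta}$, and each $p_a/\rho^d$ converges in $[0,\infty]$. Suppose that $x^*$ and $y$ agree for the classes before $d$. If $t_{d-1}>\tau_m$, those classes use up the scarce objects, and $x^*_{d\theta}=o=y_{d\theta}$. Otherwise, let $\tau_{j-1}\leq t_{d-1}<\tau_j$. The earlier classes use up $a_1,\dots,a_{j-1}$, so
\[
x^*_{d\theta}\in B(j,r),\qquad\text{where }r=\lim\min\{1,\rho^d/p_{a_j}\}.
\]
They leave at least $\delta>\mu_d$ of each scarce $b\in A_{j+1}$. Hence some class after $d$ consumes a positive amount of $b$ in the limit, which implies $p_b/\rho^d\to0$. It follows that the best lottery for $\theta$ in $B(j,r)$ is a limit of lotteries that cost at most $(1+o(1))\rho^d$. Mixing these with a vanishing amount of the object $o$ makes them affordable. So $x^*_{d\theta}$ is the best lottery for $\theta$ in $B(j,r)$.

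If $r<1$, the classes after $d$ consume none of $a_j$ in the limit, so class $d$ uses up what is left of it. Thus $r$ is the largest number in $[0,1]$ compatible with the remaining supply of $a_j$, namely $\min\{1,(\tau_j-t_{d-1})/\mu_d\}$. This says that $x^*_{d\theta}=y_{d\theta}$.
\end{proof}

To connect these incomes to equal incomes, we use the extension of Browder's theorem to correspondences \citep{MasColell}. It states the following. Let $X$ be a nonempty, compact, and convex subset of a Euclidean space, and let $F:[0,1]\times X\rightrightarrows X$ have a closed graph and nonempty convex values. Then $\{(t,z):z\in F(t,z)\}$ has a connected subset that meets both $\{0\}\times X$ and $\{1\}\times X$.

Let $K=2^{|\Theta|2^{|A|}}$, which bounds the number of values of $\Sigma$. Given price vectors $p^0,\dots,p^{K-1}$, a \textbf{$k$-menu} is a budget set at $p^k$ if $k<K$, and a serial menu if $k=K$. A \textbf{stage} $k$ consists of classes with masses $\mu^k_d$ that sum to one, a $k$-menu $B^k_d$ for each class, a best lottery $x^k_{d\theta}$ in $B^k_d$ for each type $\theta$, and a ladder.

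\begin{lem}\label{lem:chain}
There are price vectors $p^0,\dots,p^{K-1}$ and stages $0,\dots,K$, each with at most $\max\{2/\delta,m+1\}$ classes, such that:
\begin{enumerate}[(a)]
\item Each stage satisfies \eqref{eq:clear}.
\item For the ladder of stage $k$, each lottery over $\{a,b_a\}$ is best for $\theta_a$ in some $k$-menu.
\item Setting $p^{-1}=p^0$, the vector $p^{k-1}$ supports the ladder of stage $k$ and supports each $x^k_{d\theta}$ for $\theta$.
\item Stage $0$ has one class, and $(p^0,x^0)$ is a pseudomarket equilibrium.
\end{enumerate}
\end{lem}
\begin{proof}
Take the classes and incomes $w_d$ of Lemma~\ref{lem:steep}, and let $w_d(t)=1-t+tw_d$. Choose $\bar p>1/\min_a\kappa_a$. Let $X$ be the set of pairs $(p,x)$, where $p_o=0$, $p_a\in[0,\bar p]$ for each scarce $a$, and $x=(x_{d\theta})$ is any list of lotteries. Let $z_a(x)$ be the left side of \eqref{eq:clear} minus $\kappa_a$. The correspondence $F$ replaces each $x_{d\theta}$ by the set of best lotteries for $\theta$ at prices $p$ and income $w_d(t)$. It replaces each $p_a$ by the point of $[0,\bar p]$ nearest to $p_a+z_a(x)$. Since incomes are positive and $o$ is free, $F$ has a closed graph.

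Every fixed point is an equilibrium. Indeed, $p_a=\bar p$ would imply $z_a\leq1/\bar p-\kappa_a<0$, which is impossible at a fixed point. So $p_a<\bar p$ and $z_a\leq0$ for each scarce $a$. Oversubscription then rules out $p_a=0$, and hence $z_a=0$. We obtain a connected set $E$ of equilibria $e=(t,p,x)$ that includes one with $t=0$ and one with $t=1$.

Say that an equilibrium $e'$, with prices $p'$ and lotteries $x'$, \emph{can follow} $e$ if $p$ supports each $x'_{d\theta}$ for $\theta$ and some ladder is supported by both $p$ and $p'$. This depends on $e$ only through $\Sigma(p)$. Fix $e\in E$. For every $e'\in E$ close enough to $e$,
\[
\Sigma(p')\subseteq\Sigma(p)\qquad\text{and}\qquad\supp(x_{d\theta})\subseteq\supp(x'_{d\theta})\text{ for all }d,\theta.
\]
By Lemma~\ref{lem:support}, $p'$ then supports the lotteries of both equilibria and some ladder, and therefore so does $p$. Thus each of $e$ and $e'$ can follow the other. It follows that the set of points of $E$ that can be reached in finitely many steps from a given point is both open and closed in $E$. As $E$ is connected, there is a finite sequence from $t=0$ to $t=1$ in which each term can follow the previous one.

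In the first term all incomes are one. Averaging its lotteries over classes gives a pseudomarket equilibrium with the same prices, which we put at the front of the sequence. Whenever two terms have the same value of $\Sigma$, delete the terms after the first of them, up to and including the second. Each term can still follow the previous one, and the last value of $\Sigma$ is unchanged. We are left with at most $K$ terms. Repeating the last one if necessary, we have exactly $K$.

These terms, with their budget sets as menus, are stages $0,\dots,K-1$. For stage $k$, choose a ladder supported by both $p^{k-1}$ and $p^k$. Then (b) holds because a lottery $y$ supported by $p^k$ is best in the budget set with income $p^k\cdot y$. Properties (a), (c), and (d) hold by construction.

Stage $K$ has classes $j=1,\dots,m+1$. Class $j$ has mass $\tau_j-\tau_{j-1}$, where $\tau_{m+1}=1$, menu $\Delta(A_j)$, and lotteries $\beta_j(\theta)$. For its ladder, let $\theta_{a_j}$ be any type $\theta$ with $\beta_j(\theta)=a_j$, and let $b_{a_j}=\beta_{j+1}(\theta)$. Then (a) is \eqref{eq:eating}, (b) holds with the menus $B(j,t)$, and (c) follows from Lemma~\ref{lem:steep}.
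\end{proof}

We now construct a rule $\psi$ from the number of agents $n$, the supplies $q$, and an estimate $\hat\nu$ of the distribution of types. Lemmata~\ref{lem:feasible} to~\ref{lem:prob} concern any sequence of such inputs along which $n\to\infty$, $q_a/n\to\kappa_a$ for each scarce $a$, the support of $\hat\nu$ is $\Theta$, and $|\hat\nu_\theta-\nu_\theta|\leq n^{-1/3}$ for each $\theta$. Constants in $O(\cdot)$ depend only on $(\nu,\kappa)$. All arbitrary choices, including ties among best lotteries, are settled by fixed conventions. Let
\[
s=\lceil n^{3/4}\rceil,\qquad M=\lceil\log n\rceil,\qquad S_k=sM^{3k+1}\quad(k=0,\dots,K+m).
\]

\paragraph{Roles.} Before any reports are made, we divide the agents into three kinds.
\begin{itemize}
\item \textbf{Adjusters} form $K+1$ teams. Each team has one \textbf{cell} for each triple $(k,\theta,g)$, where $0\leq k\leq K$, $\theta\in\Theta$, and $1\leq g\leq M-1$. This cell has $MS_k$ members. For a member $i$, we write $\theta(i)=\theta$ and $g(i)=g$.
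\item \textbf{Closers} form groups $W_1,\dots,W_m$, where $W_j$ has $MS_{K+j}$ members in a fixed order.
\item \textbf{Traders} are the remaining $n_T=(1-o(1))n$ agents. They form teams of between $s$ and $2s$ members.
\end{itemize}
Let $\hat\kappa_a=q_a/n_T$. The system \eqref{eq:eating} is triangular with a positive diagonal. So, for large $n$, the economy $(\hat\nu,\hat\kappa)$ is oversubscribed and regular with the same labels as $(\nu,\kappa)$, and its $\delta$ is bounded away from zero. We apply Lemma~\ref{lem:chain} to $(\hat\nu,\hat\kappa)$, and write $\hat f_j$ for its eating rates.

\paragraph{Menus.} Each trader team has a menu for each \textbf{level} $k=0,\dots,K+1$. For $k\leq K$, assign teams to the classes of stage $k$ so that class $d$ has $\mu_d^k(n_T-S_k)+O(s)$ agents. A team in class $d$ has the level-$k$ menu $B^k_d$. The teams left over have the menu $\{o\}$.

For level $K+1$, let $n_1,\dots,n_m$ solve
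\begin{equation}\label{eq:phases}
\sum_{l=1}^jn_l\hat f_l(a_j)=q_{a_j}-S_{K+j}\qquad(j=1,\dots,m).
\end{equation}
By \eqref{eq:eating}, $n_j/n\to\tau_j-\tau_{j-1}$. Since $\tau_m<1$, we can assign teams to \textbf{phases} so that phase $j\leq m$ has $n_j+O(s)$ agents. The remaining teams form phase $m+1$. A team in phase $j$ has the level-$(K+1)$ menu $\Delta(A_j)$.

\paragraph{The state.} Consider any profile $u\in\mathcal U^N$. A trader team \textbf{passes} if all of its members report types in $\Theta$ and, for each $\theta$, the fraction reporting $\theta$ is within $n^{-1/4}$ of $\hat\nu_\theta$. The \textbf{checksum} of an adjuster team is
\[
h=1+\sum_{i:\,u_i=\theta(i)}g(i)\pmod M,
\]
where the sum is over members of the team. An adjuster team passes if $h\neq0$ and, in each of its cells $(k,\theta,g)$, at least a fraction $\hat\nu_\theta/2$ of the members report $\theta$. A team that does not pass \textbf{fails}. A closer $i\in W_j$ is \textbf{keen} if $\beta_j(u_i)=a_j$. The \textbf{shortfall} of $W_j$ is $3S_{K+j}$ minus the number of its keen members, or zero if this is negative. The \textbf{state} $\sigma(u)$ is the number of failing teams of both kinds plus the sum of the shortfalls.

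\paragraph{The rule.} If $\sigma(u)\geq K+2$, then $\psi(u)$ is the outcome of the serial dictatorship with a fixed order of the form
\[
\text{phase }1,\ W_1,\ \text{phase }2,\ W_2,\ \dots,\ \text{phase }m,\ W_m,\ \text{phase }m+1,\ \text{adjusters}.
\]
For $\sigma(u)=k\leq K+1$, we define $\psi(u)$ by induction on $k$.
\begin{enumerate}[(R1)]
\item A trader in a passing team receives a best lottery in her level-$k$ menu. If $k\leq K$ and she is in class $d$, this lottery is $x^k_{du_i}$. A trader in a failing team receives a best lottery in her level-$(k-1)$ menu.
\item For an adjuster $i$ in a failing team, let $u'=(\theta(i),u_{-i})$. If her team passes at $u'$, then $\sigma(u')=k-1$. If, in addition, she is used at $u'$ in the sense of (R3), she receives a best lottery for $u_i$ in the menu recorded for her at $u'$. In all other cases she receives $o$.
\item Suppose $k\leq K$. At least one of the $K+1$ adjuster teams passes. Take the first such team, and let $h$ be its checksum. For each $\theta$, the members of its cell $(k,\theta,h)$ who report $\theta$ are \textbf{called}.

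Take the ladder of stage $k$, and go through the scarce objects in an order in which $a$ precedes $b_a$ whenever $b_a$ is scarce. If an amount $D$ of $a$ is still unassigned, pick $\lfloor D\rfloor+1$ called agents of type $\theta_a$ who have not been picked before. Give $a$ to $\lfloor D\rfloor$ of them. Give the last one $a$ with probability $D-\lfloor D\rfloor$ and $b_a$ otherwise.

The agents picked are \textbf{used}. For each of them we record a $k$-menu in which her lottery is best, as Lemma~\ref{lem:chain}(b) permits. All other adjusters in passing teams, and all closers, receive $o$.
\item Suppose $k=K+1$. Adjusters in passing teams receive $o$. The closers are served one at a time, first $W_1$, then $W_2$, and so on. A member of $W_j$ receives $o$ if she is not keen and $W_j$ has a positive shortfall. Otherwise she receives her best lottery in $B(j,t)$, where $t$ is the amount of $a_j$ still unassigned.
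\end{enumerate}

We first check that these instructions can be carried out.

\begin{lem}\label{lem:feasible}
For large $n$, the rule $\psi$ is well defined. If $\sigma(u)\leq K+1$, then $\psi(u)$ exhausts the scarce objects.
\end{lem}
\begin{proof}
Let $\sigma(u)=k\leq K+1$. Under (R2), only members of cells with first coordinate $k-1$ can receive scarce objects. There are $O(M^2S_{k-1})=O(S_k/M)$ of them, and none if $k=0$. The failing trader teams have $O(s)$ members in all.

Suppose $k\leq K$. The deviations from $\hat\nu$ in passing trader teams change total consumption by $O(n\cdot n^{-1/4})=O(s)$. By Lemma~\ref{lem:chain}(a), the traders consume
\[
\hat\kappa_a(n_T-S_k)+O(s)=q_a-\hat\kappa_aS_k+O(s)
\]
of each scarce $a$. So $(\kappa_a+o(1))S_k$ of $a$ is unassigned when (R3) begins. At most $m$ units of this are handed out before the turn of $a$ comes, so $D>0$. In all, (R3) needs $O(S_k)$ agents, while at least $\hat\nu_\theta MS_k/2$ agents of each type $\theta$ are called. Thus (R3) can be completed, and it exhausts the scarce objects.

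Suppose $k=K+1$. By \eqref{eq:phases}, the traders consume $q_{a_j}-S_{K+j}+O(s)$ of $a_j$. The adjusters and the members of $W_1,\dots,W_{j-1}$ consume $O(S_{K+j}/M)$ of it. So, when $W_j$ is reached, the unassigned amount of $a_j$ lies between $0$ and $2S_{K+j}$. The group has at least $3S_{K+j}-\sigma(u)\geq2S_{K+j}$ keen members, and they exhaust $a_j$. Later closers receive none of it.

In both cases, the consumption of $o$ is $n-\sum_{a\neq o}q_a\leq q_o$.
\end{proof}

The next lemma describes the serial dictatorship in the lowest state in which it is used.

\begin{lem}\label{lem:boundary}
For large $n$, if $\sigma(u)=K+2$, then each trader $i$ in phase $j$ receives $\beta_j(u_i)$, each $i\in W_j$ who is not keen receives $\beta_{j+1}(u_i)$, and each adjuster receives $o$.
\end{lem}
\begin{proof}
Consider the following assignment. Give each trader $i$ in phase $j$ the object $\beta_j(u_i)$, and give each adjuster $o$. Then serve the closers in order, giving every member of $W_j$ her best lottery in $B(j,t)$, where $t$ is the unassigned amount of $a_j$. The estimates for the case $k=K+1$ of Lemma~\ref{lem:feasible} apply without change. So this assignment is feasible, and $a_j$ is exhausted by agents who come no later than $W_j$ in the serial order. Every $t$ is an integer, so the assignment is deterministic.

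Now go through the serial order, and suppose that everyone before $i$ has taken her object in this assignment. By feasibility, a copy of $i$'s object remains. Moreover, every remaining object belongs to the set in which $i$'s object was chosen to be best. So $i$ takes it.
\end{proof}

We can now verify the two axioms. Efficiency rests on the fact that agents whose reports are unrestricted are never asked to face the new prices.

\begin{lem}\label{lem:efficient}
For large $n$, $\psi$ is efficient.
\end{lem}
\begin{proof}
Let $\sigma(u)=k$. If $k\geq K+2$, the allocation is that of a serial dictatorship. If $k=K+1$, each agent receives her best lottery in a serial menu, and Lemmata~\ref{lem:serial} and~\ref{lem:feasible} apply.

Let $k\leq K$. We claim that $p^{k-1}$ supports every agent's lottery. It supports $o$ for every utility, since $o$ is the only free lottery. Each member of a failing team receives a best lottery in a budget set at $p^{k-1}$. Each other agent who does not receive $o$ is either a trader of some type $\theta\in\Theta$ who receives $x^k_{d\theta}$, or a used adjuster of type $\theta_a$ who receives a lottery over $\{a,b_a\}$. These lotteries are supported by Lemma~\ref{lem:chain}(c). We conclude by Lemmata~\ref{lem:support}(d) and~\ref{lem:feasible}.
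\end{proof}

\begin{lem}\label{lem:sp}
For large $n$, $\psi$ is strategy-proof.
\end{lem}
\begin{proof}
Fix $i$ and $u_{-i}$. If $i$ belongs to a team, let $r$ be the state computed as if her team passed. If she is a closer, let $r$ be the state when she is keen. Whatever she reports, the state is $r$ or $r+1$. If $r\geq K+2$, she faces a serial dictatorship. So suppose $r\leq K+1$.

Suppose that $i$ is a trader. Whether her team passes or fails, she receives a best lottery in her level-$r$ menu. This follows from (R1), except when $r=K+1$ and her team fails, in which case it follows from Lemma~\ref{lem:boundary}.

Suppose that $i$ is an adjuster. If $r=K+1$, she always receives $o$, by (R4) and Lemma~\ref{lem:boundary}. Let $r\leq K$ and $u'=(\theta(i),u_{-i})$. If she is used at $u'$, then her team's checksum at $u'$ is $g(i)$. Every other report of hers makes the checksum zero, so her team fails. By (R2) and (R3), she therefore always receives a best lottery in the menu recorded at $u'$. If she is not used at $u'$, then she is never used, since she can be called only when she reports $\theta(i)$. By (R2) and (R3), she then always receives $o$.

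Finally, suppose that $i\in W_j$. If she is not keen, then either $W_j$ has no shortfall and the state is $r$, or it has a positive shortfall and the state is $r+1$. Hence, if $r\leq K$, she always receives $o$. Let $r=K+1$. The lotteries of the traders, the adjusters, and the closers before her are the same for all of her keen reports. So each keen report gives her the best lottery in one and the same menu $B(j,t)$. A report $u_i$ that is not keen gives her $\beta_{j+1}(u_i)$, by (R4) if there is no shortfall and by Lemma~\ref{lem:boundary} otherwise. This is again the best lottery for $u_i$ in $B(j,t)$.
\end{proof}

The last lemma says that the retreat from the pseudomarket rarely begins.

\begin{lem}\label{lem:prob}
If utilities are drawn independently from $\nu$, then $\sigma(u)=0$ with probability tending to one.
\end{lem}
\begin{proof}
Each trader team, cell, and group of closers has at least $n^{3/4}$ members. By Hoeffding's inequality, the frequency of a given type in one of them differs from its probability by more than $n^{-1/4}/2$ with probability at most $2\exp(-n^{1/4}/2)$. By a union bound, with probability tending to one this happens in none of them. In that event, for large $n$, all trader teams pass and all cells meet their requirement. Since $Mf_j(a_j)\to\infty$, there are no shortfalls either.

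It remains to consider the $K+1$ checksums. If there is only one type, each checksum is $1$, because the size of each cell is a multiple of $M$. Otherwise, fix a team and a type $\theta$, and condition on all reports outside its cell $(0,\theta,1)$. The checksum is zero only if the number of members of this cell who report $\theta$ lies in a given residue class modulo $M$. This number is binomial, with at least $s$ trials and success probability $\nu_\theta\in(0,1)$. Its distribution is unimodal and its largest atom is $O(s^{-1/2})$. So each residue class has probability $O(1/M+s^{-1/2})$, which tends to zero.
\end{proof}

All that is left is to obtain the estimate $\hat\nu$ from the agents.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Define $\varphi^{n,q}$ as follows. The first $\lceil n^{3/4}\rceil$ agents, whom we call the sample, take their best remaining objects in turn. Let $\hat\nu$ be the empirical distribution of their reports. Attempt to construct $\psi$ for the remaining agents and supplies, with the estimate $\hat\nu$. If this yields a well-defined, efficient, and strategy-proof rule, apply it. Otherwise, continue the serial dictatorship. Which case applies depends only on $n$, $q$, and the reports of the sample.

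The rule is strategy-proof. Members of the sample face a serial dictatorship, and the others face a strategy-proof rule whose selection they cannot influence. It is also efficient. By induction along the order, a Pareto improvement must leave each member of the sample with her object. It would then be a Pareto improvement in the remaining problem. This proves (i).

For (ii), call a sample good if $\hat\nu$ has support $\Theta$ and $|\hat\nu_\theta-\nu_\theta|\leq n^{-1/3}$ for each $\theta$. By Hoeffding's inequality, the sample is good with probability tending to one. Lemmata~\ref{lem:feasible} to~\ref{lem:prob} apply to the remaining problems along every sequence of good samples, and so they hold uniformly over good samples. The remaining utilities are independent of the sample. Thus, with probability tending to one, $\psi$ is applied and the state is zero. In this event, all but $o(n)$ agents $i$ receive $x^0_{u_i}$, where $(p^0,x^0)$ is a pseudomarket equilibrium of $(\hat\nu,\hat\kappa)$. These agents choose from the same budget set, so none of them envies another.

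Along any sequence of good samples, $(\hat\nu,\hat\kappa)\to(\nu,\kappa)$. The prices are bounded because $p^0_a\hat\kappa_a\leq1$. At any limit point of $(p^0,x^0)$, markets clear and, by the maximum theorem, each type's lottery is best in her budget set. Oversubscription implies that the limiting prices of scarce objects are positive. So every limit point is a pseudomarket equilibrium of $(\nu,\kappa)$. Hence the distance from $x^0$ to the set of equilibrium lotteries of $(\nu,\kappa)$ tends to zero, uniformly over good samples.
\end{proof}

\section{Small Economies}
\label{sec:small}

Theorem~\ref{thm:main} uses many copies of each object. We now ask how many are needed merely to escape ordinality. There is a trivial escape: the intensities of a first dictator can determine the order of the other agents. We therefore ask for more. A rule \textbf{responds to intensities} if there are $u$, $i$, and $u_i'$ such that $u_i$ and $u_i'$ rank the objects in the same way and $\varphi_i(u)\neq\varphi_i(u_i',u_{-i})$. No outside option is needed in this section.

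\begin{thm}\label{thm:small}
Suppose that there are at least three objects, each with at least one copy, and that $\sum_aq_a=n$.
\begin{enumerate}[(i)]
\item If some object has at least two copies, there is an efficient and strategy-proof rule that responds to intensities.
\item If $q=(1,1,3)$, there is such a rule that is continuous on $\mathcal U^N$.
\end{enumerate}
\end{thm}

Continuity on $\mathcal U^N$ implies the normalized cone continuity of \citet{HM}. So the rule in (ii) satisfies all of their axioms except non-bossiness, which requires that an agent cannot change the lotteries of others without changing her own. The proof uses the following test for efficiency.

\begin{lem}\label{lem:two}
Let $A=\{a,b,c\}$, $q_a=q_b=1$, and $q_c=n-2$. Suppose that one of $a$ and $b$ goes with certainty to an agent who ranks it first, and that the other is held only by agents who prefer it to $c$. Then the allocation is efficient.
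\end{lem}
\begin{proof}
Say the first object is $a$. Any allocation that makes nobody worse off leaves $a$ with its holder, so the others receive lotteries over $\{b,c\}$. No holder of $b$ can receive less of it, and all of $b$ is assigned. So the allocation is unchanged.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:small}]
(i) First let $N=\{1,2,3,4\}$, $A=\{a,b,c\}$, and $q=(1,1,2)$. Use the serial dictatorship with order $1,2,3,4$, unless all of the following hold: agent~1 ranks $a$ first, agent~2 does not rank $c$ first, and agent~3 prefers $b$ to $c$.

Suppose that they do hold. Call agent~1 \emph{bold} if $u_1(a)+u_1(c)>2u_1(b)$. If agent~4 ranks $b$ first, the allocation is as follows.
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{cc|cccc}
\text{Agent 1} & \text{Agent 2's best} & \pi_1 & \pi_2 & \pi_3 & \pi_4\\ \hline
\text{bold} & a & \frac12a+\frac12c & \frac12a+\frac12c & c & b\\
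\text{bold} & b & a & \frac12b+\frac12c & c & \frac12b+\frac12c\\
\text{not bold} & a & b & a & c & c\\
\text{not bold} & b & a & b & c & c
\end{array}
\]
If agent~4 does not rank $b$ first, then agent~1 receives $a$ and agent~2 receives $c$. Agent~4 receives her lottery in the table if she prefers $b$ to $c$, and $c$ otherwise. Agent~3 receives what is left.

Each of these allocations is efficient by Lemma~\ref{lem:two}. For the third row, note that agent~1 prefers $b$ to $c$ when she ranks $a$ first and is not bold. We check strategy-proofness agent by agent.
\begin{itemize}
\item If agent~2 ranks $a$ first, agent~3 prefers $b$ to $c$, and agent~4 ranks $b$ first, then agent~1 has the menu $\{b,c,\frac12a+\frac12c\}$. Otherwise she always receives her best object.
\item Agent~2 faces the serial dictatorship unless agent~1 ranks $a$ first and agent~3 prefers $b$ to $c$. In that case, her menu is $\{c\}$ if agent~4 does not rank $b$ first. If agent~4 does, her menu is $\{\frac12a+\frac12c,\frac12b+\frac12c,c\}$ when agent~1 is bold and $\{a,b,c\}$ when she is not.
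\item Agent~3 faces the serial dictatorship unless agent~1 ranks $a$ first and agent~2 does not rank $c$ first. In that case, she receives $c$ if she prefers $c$ to $b$, and a fixed lottery over $\{b,c\}$ otherwise.
\item Agent~4 either faces the serial dictatorship or chooses between $c$ and her lottery in the table.
\end{itemize}
The first and third rows show that the rule responds to intensities.

For general supplies, choose distinct $a$, $b$, and $c$ with $q_c\geq2$. Let the first $n-4$ agents take their best remaining objects in turn. If they leave one copy of $a$, one of $b$, and two of $c$, as they do at some profile, apply the rule above to the last four agents. Otherwise, continue the serial dictatorship. As in the proof of Theorem~\ref{thm:main}, the resulting rule is efficient and strategy-proof.

(ii) Let $N=\{1,\dots,5\}$, $A=\{a,b,c\}$, and $q=(1,1,3)$. Let $T$ be the top trading cycles rule of \citet{AS} with priority orders $2,4,3,5,1$ at $a$, \ $3,5,2,4,1$ at $b$, and $2,3,4,5,1$ at $c$.\footnote{Each remaining agent points to her best remaining object, and each remaining object points to the remaining agent with the highest priority for it. Agents in a cycle leave with a copy of the object they point to, and the process is repeated.} They show that this rule is strategy-proof. Each of its outcomes is that of a serial dictatorship, in the order in which agents leave, so it is efficient.

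Call agent~2 \emph{plain} if her ranking is $a,c,b$, and call agent~3 plain if hers is $b,c,a$. Let $y$ be the best lottery for agent~1 in $\{y\in\Delta(A):y_a^2+y_b^2\leq1/4\}$. It is unique and continuous in $u_1\in\mathcal U$. Use $T$ unless all of the following hold: agent~4 prefers $a$ to $c$, agent~5 prefers $b$ to $c$, and at least one of agents~2 and~3 is plain. If they do hold, proceed as follows.
\begin{itemize}
\item If both are plain, agent~1 receives $y$, agent~2 receives $(1-y_a)a+y_ac$, and agent~3 receives $(1-y_b)b+y_bc$. Agents~4 and~5 receive $c$.
\item If only agent~2 is plain, she receives $a$, and agents~1 and~4 receive $c$. Agent~3 receives the better of $(1-y_b)b+y_bc$ and $c$. Agent~5 receives what is left.
\item If only agent~3 is plain, do the same after exchanging $a$ with $b$, agent~2 with agent~3, and agent~4 with agent~5.
\end{itemize}
The last two allocations are efficient by Lemma~\ref{lem:two}. The first is efficient by Lemma~\ref{lem:support}(d), with $c$ in the role of $o$ and prices $p_a=|u_1(a)-u_1(c)|$ and $p_b=|u_1(b)-u_1(c)|$.

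Agent~1 cannot affect which case applies, and she cannot gain within any case. Agent~3 faces $T$ unless agent~4 prefers $a$ to $c$ and agent~5 prefers $b$ to $c$. If they do and agent~2 is plain, her menu is $\{(1-y_b)b+y_bc,c\}$. If they do and agent~2 is not plain, she always receives what $T$ gives her, since $T$ gives her $b$ when she is plain. The argument for agent~2 is the same.

Agent~5 faces $T$ unless agent~4 prefers $a$ to $c$ and at least one of agents~2 and~3 is plain. Suppose these conditions hold. If she prefers $c$ to $b$, then $T$ applies. It gives $a$ to agent~2 or agent~4, and it gives $c$ to agent~5. If she prefers $b$ to $c$, she receives a lottery over $\{b,c\}$ that does not otherwise depend on her report. So she cannot gain by misreporting. The argument for agent~4 is the same.

The case that applies depends only on rankings, which are locally constant on $\mathcal U^N$. So the rule is continuous. Finally, when agent~1 receives $y$ and ranks $c$ last,
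\[
\frac{y_b}{y_a}=\frac{u_1(b)-u_1(c)}{u_1(a)-u_1(c)}.
\]
Thus the rule responds to intensities.
\end{proof}

\end{document}
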